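\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\capa}{Cap}

\title[Estimating singular repulsion from a single particle]{Estimating singular repulsion from the path of a single particle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
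We study how much of a singularly repelling particle system must be observed in order to estimate its interaction parameter. We consider the stationary Dyson Ornstein--Uhlenbeck process with $N$ particles, noise variance $N^{-1}$ and parameter $\beta>1$. Only some particles are observed over a fixed time horizon, and the lowest of them has rank $k$ from the top, with $k/N$ bounded above by a constant less than $1/2$. We prove that the minimax rate is $N^{5/6}k^{1/6}$, without logarithmic factors, and that it is attained from the $k$-th particle alone. Thus the largest eigenvalue determines $\beta$ at rate $N^{5/6}$. One bulk particle, recorded at about $\log N$ times, gives the rate $N$ previously obtained from the whole configuration. For a bulk particle we also establish asymptotic normality and identify the limiting Fisher information, which is an explicit multiple of the capacity of a slit in a strip. The proofs rest on a variance inequality for time averages and on a perturbation of the driving noise that imitates a change of $\beta$ on the observed particles.
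\end{abstract}

\maketitle

\section{Introduction}

Dyson's Brownian motion \cite{Dys} is the basic example of a system of diffusions with singular repulsion. Amorino, Ma{\l}ecki and Shevchenko \cite{AMS} recently constructed an estimator of the repulsion strength $\beta$ for a class of such systems, observed over a fixed time horizon. When the noise variance is $N^{-1}$, it converges at rate $N$. In the Dyson models their estimator uses just one scalar process, the quadratic empirical moment, but all $N$ particles must be recorded to compute that process. We ask what remains possible when the available scalar process is the path of one particle, for instance the largest eigenvalue.

For regular mean-field diffusions, fixed-horizon inference draws its precision from the growing number of observed trajectories \cite{Kas,DH}. Methods based on one trajectory have also been developed, but they rely on a long horizon; see \cite{PZ,SKP}. Singular repulsion changes the situation because it makes the configuration rigid. The fluctuations of one particle at a fixed time are well understood \cite{Gus,RRV,BMP}, and a tagged particle in the infinite system with $\beta=2$ has logarithmically growing variance \cite{Spo,OS}. Closest to our variance estimates is the work of Bourgade \cite{Bou}. For $\beta=1,2$, he shows that the extreme particles of two coupled systems are within $N^{o(1)}/(Nt)$ of each other at time $t$. This indicates, up to a subpolynomial factor, how accurate a time average of the top particle should be. These results do not bound the information in an entire path, and we know of no earlier optimal rate for a partially observed singular system.

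The aim of this paper is to determine that information. We find its exact order from the edge to the bulk, and its limiting constant in the bulk.

\subsection{Motivation and main idea}

We number the particles from the top and put $W_N=\{x\in\R^N:x_1>\dots>x_N\}$. Our model is the Dyson Ornstein--Uhlenbeck process of \cite[Section~3.2]{AMS} under the canonical scaling,
\begin{equation}\label{eq:model}
 dX^i_t=\frac{dB^i_t}{\sqrt N}-X^i_t\,dt+\frac{\beta}{2N}\sum_{j\ne i}\frac{dt}{X^i_t-X^j_t},\qquad i=1,\dots,N.
\end{equation}
For $\beta>1$ it has a unique strong solution, which stays in $W_N$ \cite{CL,GM}. Its invariant law is
\begin{equation*}
 \nu(dx)\propto\prod_{i<j}(x_i-x_j)^\beta e^{-N|x|^2}\,dx,\qquad x\in W_N.
\end{equation*}

The particles fill the interval $[-\sqrt\beta,\sqrt\beta]$, so a change of $\beta$ by $h$ moves the $k$-th of them by order $h$. Around this particle the spacing is $N^{-2/3}k^{-1/3}$, and the top $k$ particles relax collectively in time $(k/N)^{1/3}$. Averaging in time should therefore leave an error of order $N^{-2/3}k^{-1/3}(k/N)^{1/6}$. This suggests the rate
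\begin{equation*}
 r_{N,k}:=N^{5/6}k^{1/6}=N\,(k/N)^{1/6}.
\end{equation*}

To show that this rate is attained, we bound the integrated autocovariance of an observable by a sum weighted by the \emph{fourth} powers of the gaps. This is a dynamical analogue of the Brascamp--Lieb inequality, in which the squares of the gaps appear.

To show that it cannot be improved, we reproduce the effect of a change of $\beta$ on the top $k$ particles by an additional drift that acts mainly near those particles. The energy of this drift bounds the Fisher information. The construction needs a cutoff which is differentiable in time and yet Lipschitz in the Brownian positions of the particles. We build it from the difference of two Dyson systems driven by the same noise.

\subsection{Outline}

Section~\ref{s:results} states the assumptions and results, and Section~\ref{s:examples} discusses three examples. The estimators are analysed in Section~\ref{s:upper}. Section~\ref{s:lower} proves the information bounds and ends with the proof of the spacing estimates used throughout.

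\section{Assumptions and main results}\label{s:results}

\subsection{Assumptions}

The horizon $T>0$ is fixed, and the following conditions are in force.
\begin{enumerate}[label=(A\arabic*)]
\item The parameter belongs to $\Theta=[\beta_-,\beta_+]$, where $1<\beta_-<\beta_+<\infty$.
\item The process $X$ is the stationary solution of \eqref{eq:model}.
\item The observed ranks form a known non-empty set $S\subset\{1,\dots,N\}$, and $k:=\max S$ satisfies $k\le\alpha_0N$ for a fixed $\alpha_0<1/2$.
\end{enumerate}
The last condition excludes the median, whose mean is zero for every $\beta$. Positive constants $c,C,N_0$ may depend on $\Theta,T,\alpha_0$, but not on $N,S,\beta$.

The Fisher information in $(X^i_t)_{i\in S,\,t\in[0,T]}$, that is, the variance of the score, is written in its variational form
\begin{equation}\label{eq:fisher}
 \I_N(S,\beta):=\sup_\Phi\frac{(\partial_\beta\E_\beta\Phi)^2}{\Var_\beta\Phi}.
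\end{equation}
Here $\Phi$ ranges over the $C^1$ functions, with bounded gradient and positive variance, of finitely many observed values.

Let $m(\beta):=\E_\beta X^k_0$. This is a known function, which Lemma~\ref{l:one} shows to be strictly increasing on $\Theta$ for $N\ge N_0$. We extend $m^{-1}$ to $\R$ by the values $\beta_-$ and $\beta_+$. For a bounded probability density $a$ on $[0,T]$ and for $n\ge1$, define
\begin{equation*}
 \widehat\beta^{\,a}_N:=m^{-1}\Bigl(\int_0^Ta(t)X^k_t\,dt\Bigr),\qquad
 \widehat\beta^{\,d}_{N,n}:=m^{-1}\Bigl(\frac1n\sum_{l=1}^nX^k_{lT/n}\Bigr).
\end{equation*}
We write $\widehat\beta^{\,c}_N$ for the first estimator when $a\equiv1/T$.

\subsection{Results from the edge to the bulk}

The first theorem shows that the order of the information depends on $S$ only through its deepest rank.

\begin{thm}[Continuous observations]\label{t:cont}
Assume \textup{(A1)--(A3)}. For $N\ge N_0$ and $\beta\in\Theta$,
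\begin{equation}\label{eq:info}
 c\,N^{5/3}k^{1/3}\le\I_N(S,\beta)\le C\,N^{5/3}k^{1/3}.
\end{equation}
The estimator $\widehat\beta^{\,c}_N$ satisfies
\begin{equation}\label{eq:risk}
 \sup_{\beta\in\Theta}\E_\beta\bigl(\widehat\beta^{\,c}_N-\beta\bigr)^2\le C\,r_{N,k}^{-2}.
\end{equation}
Conversely, every estimator $\widetilde\beta$ based on $(X^i_t)_{i\le k,\,t\in[0,T]}$ satisfies
\begin{equation}\label{eq:minimax}
 \sup_{\beta\in\Theta}\PP_\beta\bigl(|\widetilde\beta-\beta|\ge c\,r_{N,k}^{-1}\bigr)\ge\frac14.
\end{equation}
\end{thm}

The lower bound applies in particular to discrete observations. A coarse mesh suffices to match it.

\begin{thm}[Discrete observations]\label{t:disc}
Assume \textup{(A1)--(A3)} and put $n_{N,k}=(N/k)^{1/3}\log(1+k)$. For $N\ge N_0$ and $n\ge1$,
\begin{equation*}
 \sup_{\beta\in\Theta}\E_\beta\bigl(\widehat\beta^{\,d}_{N,n}-\beta\bigr)^2\le C\,r_{N,k}^{-2}\Bigl(1+\frac{n_{N,k}}n\Bigr).
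\end{equation*}
\end{thm}

\subsection{The limiting information of a bulk particle}

Suppose that $k/N\to\alpha\in(0,1/2)$, and define $\varphi\in(0,\pi/2)$ by $\pi\alpha=\varphi-\sin\varphi\cos\varphi$. The particle then concentrates at $\gamma:=\sqrt\beta\cos\varphi$. Set
\begin{gather*}
 K_\varphi(t):=\sum_{l\ge1}\frac{\sin^2l\varphi}{l}\,e^{-l|t|}=\frac14\log\Bigl(1+\frac{\sin^2\varphi}{\sinh^2(t/2)}\Bigr),\\
 \Sigma(a):=\frac{8\beta}{\sin^22\varphi}\int_0^T\!\!\int_0^TK_\varphi(t-s)a(t)a(s)\,ds\,dt.
\end{gather*}
Let $\capa(T,\varphi)$ be the infimum of $\iint|\nabla\zeta|^2$ over all $\zeta\in C_c^\infty(\R\times(0,\pi))$ that equal one near the slit $[0,T]\times\{\varphi\}$.

\begin{thm}[One bulk particle]\label{t:bulk}
Assume \textup{(A1)--(A3)}, let $k/N\to\alpha\in(0,1/2)$ and fix $\beta\in(\beta_-,\beta_+)$. For every bounded probability density $a$ on $[0,T]$,
\begin{equation}\label{eq:clt}
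 N\bigl(\widehat\beta^{\,a}_N-\beta\bigr)\xrightarrow[N\to\infty]{\mathcal L}\mathcal N\bigl(0,\Sigma(a)\bigr).
\end{equation}
Moreover,
\begin{equation}\label{eq:cap}
 \lim_{N\to\infty}\frac{\I_N(\{k\},\beta)}{N^2}=\frac{\sin^22\varphi}{8\pi\beta}\,\capa(T,\varphi)=\frac1{\inf_a\Sigma(a)}.
\end{equation}
\end{thm}

Weighted time averages thus come arbitrarily close to the Cram\'er--Rao bound. The weights that do so approximate the equilibrium measure of the slit and do not depend on $\beta$.

\begin{rem}
A known restoring drift $-\theta x$ reduces to \eqref{eq:model} on passing to $\sqrt\theta X_{t/\theta}$, which replaces $T$ by $\theta T$. We do not treat $\beta\le1$, nor the general coefficients and initial configurations allowed in \cite{AMS}.
\end{rem}

\section{Examples}\label{s:examples}

\subsection{The largest eigenvalue}

For $k=1$ and $n=1$, Theorem~\ref{t:disc} gives the Tracy--Widom rate $N^{2/3}$. With $n\ge N^{1/3}$ observations the rate becomes $N^{5/6}$. Neither continuous observation nor the inclusion of any fixed number of further top eigenvalues improves it.

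\subsection{A particle in the bulk}

In our setting, the estimator of \cite{AMS} has rate $N$ and asymptotic variance $4\beta/T$; see \cite[Theorem~1 and Section~3.2]{AMS}. That estimator does not need stationarity, but it uses every particle. Since $\int_\R K_\varphi=\varphi(\pi-\varphi)$, the plain time average of one particle has
\begin{equation*}
 \Sigma(1/T)\le\frac{2\varphi(\pi-\varphi)}{\sin^22\varphi}\cdot\frac{4\beta}T.
\end{equation*}
For $\varphi=\pi/5$, that is, $\alpha\approx0.049$, the first factor is less than $3.5$. Keeping only the particle near the upper five per cent quantile therefore less than doubles the asymptotic standard error, for every $T$. By Theorem~\ref{t:disc}, about $\log N$ recorded numbers preserve the rate $N$.

\subsection{Dyson Brownian motion}

Let $Z$ solve \eqref{eq:model} without the restoring drift, with all particles started at the origin. Then $X_t=e^{-t}Z_{e^{2t}/2}$ is a stationary solution of \eqref{eq:model}. All three theorems apply to particles of $Z$ observed on $[t_0,t_1]$, where $t_0>0$, with $T=\frac12\log(t_1/t_0)$ and a geometric grid in the discrete case. Here the initial condition does not depend on $\beta$.

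\section{Estimation from one particle}\label{s:upper}

This section proves \eqref{eq:risk}, Theorem~\ref{t:disc} and \eqref{eq:clt}. We write $x$ for a sample from $\nu$ or for the current value of $X$. The norm of $L^q(\PP)$ is $\|\cdot\|_q$, and constants may depend on $q$. For vectors, $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms, and products are taken coordinatewise.

\subsection{Finite-particle preliminaries}

For $u\in\R^N$, put $u_{ij}=u_i-u_j$ and $D_{ij}(u)=u_{ij}/x_{ij}$. The gaps are $g_i=x_i-x_{i+1}$. Define
\begin{equation*}
 (Lu)_i:=\frac1{2N}\sum_{j\ne i}\frac{u_{ij}}{x_{ij}^2},\qquad F:=Lx,\qquad b:=\beta F-x,\qquad A:=I+\beta L.
\end{equation*}
Then $\ip u{Lu}=\frac1{2N}\sum_{i<j}D_{ij}(u)^2$. The drift in \eqref{eq:model} is $b=\frac1{2N}\nabla\log\nu$, and $\nabla b=-A$. The generator $\G=\frac1{2N}\Delta+b\cdot\nabla$ satisfies
\begin{equation}\label{eq:ibp}
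 -\E[f\,\G h]=\frac1{2N}\E\ip{\nabla f}{\nabla h}
\end{equation}
when $f$ is a polynomial and $h$ is a polynomial or $\log x_{ij}$. Indeed, since $\beta>1$, the field $\nu f\nabla h$ vanishes on $\partial W_N$ and has integrable divergence.

The Hessian of $-\log\nu$ is $2NA\ge2NI$. The Brascamp--Lieb inequality \cite{BL} and Gaussian concentration therefore give
\begin{equation}\label{eq:BL}
 \Var f\le\frac{\E\ip{\nabla f}{A^{-1}\nabla f}}{2N}\le\frac{\E|\nabla f|^2}{2N},\qquad \PP(|x_i-\E x_i|>s)\le2e^{-Ns^2}.
\end{equation}
The empirical measure of $x$ converges in probability to the semicircle law $\mu$ \cite[Section~2.6]{AGZ}. In the coordinate $\sqrt\beta\cos\vartheta$, this law is $\frac2\pi\sin^2\vartheta\,d\vartheta$.

For $i<j$, introduce the typical distances
\begin{equation*}
 \ell_i:=N^{-2/3}\min(i,N-i)^{-1/3},\qquad \ell_{ij}:=\sum_{i\le l<j}\ell_l\ \ge\ \frac{j-i}{N^{2/3}j^{1/3}}\ \ge\ \frac{j-i}N.
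\end{equation*}
Fix $p\in(2,1+\beta_-)$ once and for all. The next lemma is proved in Section~\ref{s:spacing}.

\begin{lemma}[Spacings]\label{l:gaps}
For $i<j$ and $q\ge1$,
\begin{equation}\label{eq:gaps}
 \E x_{ij}\ge c\,\ell_{ij},\quad \|x_{ij}\|_q\le C\ell_{ij},\quad \|x_{ij}^{-1}\|_p\le\frac C{\ell_{ij}},\quad \|x_{ij}-\E x_{ij}\|_q\le\frac{C\ell_{ij}}{\sqrt{j-i}}.
\end{equation}
Furthermore, for every $i$,
\begin{equation}\label{eq:force}
 \bigl\||x|_\infty\bigr\|_q\le C,\qquad \Bigl\|\sum_{j\ne i}x_{ij}^{-2}\Bigr\|_{p/2}\le CN^2(i/N)^{2/3},\qquad \|b_i\|_p\le C(i/N)^{1/3}.
\end{equation}
\end{lemma}

Let $u[i,j,l]$ be the second divided difference of the values $u_i,u_j,u_l$ at the nodes $x_i,x_j,x_l$, and put
\begin{equation*}
 P(u):=\sum_{i<j}\frac{u_{ij}^2}{x_{ij}^4},\qquad Q(u):=\sum_{i<j<l}u[i,j,l]^2.
\end{equation*}
The first identity below is a discrete form of the symmetrization of Calder\'on's commutator; see \cite{Ver}.

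\begin{lemma}[Symmetrization]\label{l:sym}
For $x\in W_N$ and $u\in\R^N$,
\begin{equation*}
 2N^2|Lu|^2=P(u)+Q(u),\qquad \sum_{i<j}\sum_{l\ne i,j}\frac{D_{ij}(u)^2}{x_{il}x_{jl}}=Q(u).
\end{equation*}
\end{lemma}

\begin{proof}
Fix a triple and write $s=u[i,j,l]$, $d_i=D_{jl}$, $d_j=D_{il}$ and $d_l=D_{ij}$. Quadratic interpolation shows that $d_i,d_j,d_l$ are the values at $x_i,x_j,x_l$ of an affine function with slope $-s$. The second divided difference of its square is
\begin{equation*}
 \sum_{\rm cyc}\frac{d_i^2}{x_{ij}x_{il}}=s^2,
\end{equation*}
which gives the second identity. Substituting $d_j=d_i+sx_{ij}$ and $d_l=d_i+sx_{il}$, we also get
\begin{equation*}
 \sum_{\rm cyc}\frac{d_jd_l}{x_{ij}x_{il}}=s^2-3s^2+3s^2=s^2.
\end{equation*}
The first identity follows by expanding $4N^2|Lu|^2=\sum_i(\sum_{j\ne i}D_{ij}/x_{ij})^2$.
\end{proof}

\subsection{A variance inequality}

The proof of the following inequality starts, as in the Helffer--Sj\"ostrand method \cite{HS}, by commuting the gradient with the generator. The additional step is to test the resulting equation against $Lu$.

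\begin{proposition}[Integrated autocovariance]\label{p:var}
Let $\beta>1$ and let $f$ be a polynomial, not necessarily symmetric. Put
\begin{equation*}
 c_0=\sum_{j=1}^N\partial_jf,\qquad c_i=\sum_{j\le i}\Bigl(\partial_jf-\frac{c_0}N\Bigr),\quad 1\le i<N.
\end{equation*}
Then $R_f(t):=\Cov(f(X_0),f(X_t))$ is non-negative and non-increasing on $[0,\infty)$, and
\begin{equation}\label{eq:var}
 \int_0^\infty R_f(t)\,dt\le\frac{2N}{(\beta-1)^2}\sum_{i=1}^{N-1}\E\bigl[c_i^2g_i^4\bigr]+\frac{\E c_0^2}{N^2}.
\end{equation}
\end{proposition}

\begin{proof}
On symmetric polynomials, $\G$ is the sum of $-x\cdot\nabla$ and an operator that lowers the degree. It is symmetric by \eqref{eq:ibp}, and symmetric polynomials are dense in $L^2(W_N,\nu)$. Hence the centred functions have an orthonormal basis $(H_l)$ of symmetric polynomials with $\G H_l=-\lambda_lH_l$ and $\lambda_l\ge1$; compare \cite{BF}. With $f_l=\E[fH_l]$ we have $R_f(t)=\sum_lf_l^2e^{-\lambda_lt}$, which proves the first assertion.

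Fix $M$ and put
\begin{equation*}
 \sigma^2=\sum_{l\le M}\frac{f_l^2}{\lambda_l},\qquad h=\sum_{l\le M}\frac{f_l}{\lambda_l}H_l,\qquad u=\nabla\sum_{l\le M}\frac{f_l}{\lambda_l^2}H_l.
\end{equation*}
By \eqref{eq:ibp},
\begin{equation}\label{eq:dual}
 \sigma^2=\frac1{2N}\E\ip{\nabla f}u,\qquad \E|u|^2\le\E|\nabla h|^2=2N\sigma^2.
\end{equation}
Differentiating the eigenvalue equations gives $\nabla h=-\G u+Au$.

For $i<j$, write $r=x_{ij}$ and $D=D_{ij}(u)$. The latter is a polynomial, because $u$ is the gradient of a symmetric polynomial. The product rule gives
\begin{equation*}
 \frac Dr\,\G(rD)=D\,\G D+D^2\,\frac{\G r}r+\frac1{2N}\ip{\nabla D^2}{\nabla\log r}.
\end{equation*}
We take expectations, apply \eqref{eq:ibp} to the first and last terms, and use $\G\log r=\G r/r-1/(Nr^2)$. The terms containing $\G r$ cancel, leaving
\begin{equation*}
 \E\Bigl[\frac Dr\,\G(rD)\Bigr]=-\frac1{2N}\E|\nabla D|^2+\frac1N\E\frac{D^2}{r^2}.
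\end{equation*}
Summation over pairs and Lemma~\ref{l:sym} yield $\E\ip{\G u}{Lu}\le\E P(u)/(2N^2)\le\E|Lu|^2$. Consequently,
\begin{equation*}
 \E\ip{\nabla h}{Lu}\ge(\beta-1)\E|Lu|^2.
\end{equation*}
By Cauchy--Schwarz and \eqref{eq:dual},
\begin{equation*}
 \E\sum_i\frac{(u_i-u_{i+1})^2}{g_i^4}\le\E P(u)\le2N^2\E|Lu|^2\le\frac{4N^3\sigma^2}{(\beta-1)^2}.
\end{equation*}
Summation by parts gives $\ip{\nabla f}u=\sum_{i=1}^{N-1}c_i(u_i-u_{i+1})+c_0N^{-1}\sum_ju_j$. Inserting this in \eqref{eq:dual}, we obtain
\begin{equation*}
 \sigma\le\frac{\sqrt N}{\beta-1}\Bigl(\sum_{i=1}^{N-1}\E[c_i^2g_i^4]\Bigr)^{1/2}+\frac{\|c_0\|_2}{\sqrt2\,N}.
\end{equation*}
Squaring and letting $M\to\infty$ proves \eqref{eq:var}.
\end{proof}

\subsection{The risk of the estimators}

\begin{lemma}[Fluctuations and sensitivity of one particle]\label{l:one}
Under \textup{(A1)--(A3)},
\begin{equation*}
 \int_0^\infty R_{x_k}(t)\,dt\le Cr_{N,k}^{-2},\qquad \Var x_k\le C\ell_k^2\log(1+k),\qquad \Bigl|m'(\beta)-\frac{m(\beta)}{2\beta}\Bigr|\le CN^{-1/6}.
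\end{equation*}
Moreover, $c\le m'\le C$ on $\Theta$ for $N\ge N_0$.
\end{lemma}

\begin{proof}
For $f=x_k$ we have $c_0=1$ and $c_i=\one_{\{i\ge k\}}-i/N$. By \eqref{eq:gaps},
\begin{equation*}
 \sum_i\E[c_i^2g_i^4]\le CN^{-8/3}\Bigl(\sum_{i\ge k}i^{-4/3}+N^{-2}\sum_{i\le N}i^{2/3}\Bigr)\le CN^{-8/3}k^{-1/3}.
\end{equation*}
The first bound now follows from Proposition~\ref{p:var}.

For the second, consider the blocks $J_s=\{k+2^s-1,\dots,k+2^{s+1}-2\}$, $0\le s\le s_*$, where $J_{s_*}$ is the last one contained in $[1,3N/4]$. Thus $2^{s_*}\ge N/16$. Let $\bar u_s$ be the mean of a vector $u$ over $J_s$, and let $d_s$ be the diameter of $\{x_i:i\in J_s\cup J_{s+1}\}$. Then
\begin{equation*}
 |\bar u_s-\bar u_{s+1}|^2\le4^{-s}d_s^2\sum_{i\in J_s,\,j\in J_{s+1}}D_{ij}(u)^2,\qquad \bar u_{s_*}^2\le\frac{16|u|^2}N.
\end{equation*}
Since $u_k=\bar u_0$, telescoping and Cauchy--Schwarz give
\begin{equation*}
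 u_k^2\le\Bigl(\sum_{s<s_*}4^{-s}d_s^2+8N^{-2}\Bigr)\,2N\ip u{Au}.
\end{equation*}
By \eqref{eq:gaps}, $4^{-s}\E d_s^2\le CN^{-4/3}(k+2^s)^{-2/3}$. Summing over $s$ and applying \eqref{eq:BL} proves the second bound.

The vector $z=x/\sqrt\beta$ has density proportional to $e^{-\beta\mathcal H(z)}$, where $\mathcal H(z)=N|z|^2-\sum_{i<j}\log z_{ij}$ does not depend on $\beta$. Therefore
\begin{equation*}
 m'(\beta)=\frac{m(\beta)}{2\beta}-\Cov\bigl(x_k,\mathcal H(z)\bigr).
\end{equation*}
The log-density of any log-concave random vector in $\R^N$ has variance at most $N$ \cite{FMW}. Hence the covariance is bounded in absolute value by $(N\Var x_k)^{1/2}\le CN^{-1/6}$. Finally, symmetry gives $m(\beta)=\frac12\E(x_k-x_{N+1-k})$, which lies in $[c,C]$ by \eqref{eq:gaps} and (A3).
\end{proof}

\begin{proof}[Proof of \eqref{eq:risk} and of Theorem~\ref{t:disc}]
The map $m^{-1}$ is $C$-Lipschitz, and both averages have mean $m(\beta)$. Since $R_f$ is non-negative and non-increasing,
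\begin{equation}\label{eq:avg}
 \Var\int_0^Ta(t)f(X_t)\,dt\le2\sup a\int_0^\infty R_f,\qquad
 \Var\frac1n\sum_{l=1}^nf(X_{lT/n})\le\frac{\Var f}n+\frac2T\int_0^\infty R_f.
\end{equation}
Take $f=x_k$, apply Lemma~\ref{l:one}, and note that $\ell_k^2\log(1+k)=r_{N,k}^{-2}n_{N,k}$.
\end{proof}

\subsection{Asymptotic normality}

We approximate the bulk particle by polynomial linear statistics. Their Gaussian limit is known \cite{Isr,Ben}. We include a short derivation in the form needed here, treating them as approximate eigenfunctions as in \cite{LLW}.

Let $\mathsf T_l$ and $\mathsf U_l$ be the Chebyshev polynomials of the first and second kind, and put $\tau_l(x)=\mathsf T_l(x/\sqrt\beta)$. With square brackets denoting divided differences, define
\begin{equation*}
 \mathcal Af(x):=(xf)'(x)-\frac\beta2\int f[x,x,y]\,\mu(dy).
\end{equation*}
For the semicircle law on $[-1,1]$, the mean of $\mathsf U_{l-1}[x,\cdot\,]$ is $2\mathsf U_{l-2}(x)$. Together with $x\mathsf U_{l-1}-\mathsf U_{l-2}=\mathsf T_l$ and $\mathsf T_l'=l\mathsf U_{l-1}$, this gives
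\begin{equation}\label{eq:cheb}
 \mathcal A\tau_l'=l\tau_l',\qquad \tau_l'(\sqrt\beta\cos\vartheta)=\frac{l\sin l\vartheta}{\sqrt\beta\sin\vartheta},\qquad \int\tau_l'\tau_j'\,d\mu=\frac{l^2}\beta\,\delta_{lj}.
\end{equation}

\begin{proof}[Proof of \eqref{eq:clt}]
Let $\xi_l=\sum_i(\tau_l(x_i)-\E\tau_l(x_i))$. Symmetrizing the drift and using \eqref{eq:cheb}, we find
\begin{equation*}
 \partial_i(\G\xi_l+l\xi_l)=\frac{\tau_l'''(x_i)}{2N}+\frac\beta2\Bigl(\frac1N\sum_{j\ne i}\tau_l'[x_i,x_i,x_j]-\int\tau_l'[x_i,x_i,y]\,\mu(dy)\Bigr).
\end{equation*}
This tends to zero in $L^2$, uniformly in $i$. By \eqref{eq:BL}, the centred variable $\G\xi_l+l\xi_l$ also tends to zero in $L^2$. Extending the stationary process to negative times, It\^o's formula gives
\begin{equation*}
 \xi_l(X_t)=\frac1{\sqrt N}\sum_i\int_{-\infty}^te^{-l(t-s)}\tau_l'(X_s^i)\,dB_s^i+o_{L^2}(1).
\end{equation*}
The brackets converge in $L^1$ by \eqref{eq:cheb}. By the martingale central limit theorem, the variables $\int a(t)\xi_l(X_t)\,dt$ converge jointly, together with their second moments, to independent centred Gaussians with variances
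\begin{equation}\label{eq:modes}
 \frac l{2\beta}\iint e^{-l|t-s|}a(t)a(s)\,ds\,dt.
\end{equation}

We now apply Proposition~\ref{p:var} to
\begin{equation*}
 f_M=x_k-\frac{\sqrt\beta}{N\sin\varphi}\sum_{l\le M}\frac{\sin l\varphi}l\,\xi_l.
\end{equation*}
Introduce
\begin{equation*}
 \sigma_M(\vartheta)=\frac2\pi\sum_{l\le M}\frac{\sin l\varphi}l(1-\cos l\vartheta),\qquad \Pi_M(\vartheta)=\frac1{\sin\varphi}\int_0^\vartheta\sigma_M'(\omega)\sin\omega\,d\omega.
\end{equation*}
Since $\Pi_M(\pi)=1$, the semicircle law gives $c_0\to0$ in $L^4$. If $i/N\to(\vartheta-\sin\vartheta\cos\vartheta)/\pi$ with $\vartheta\ne\varphi$, it also gives $c_i\to\one_{\{\vartheta>\varphi\}}-\Pi_M(\vartheta)$ in $L^4$. Summing from the top when $i<k$ and from the bottom otherwise shows that $\|c_i\|_4\le C_{M,\alpha}\min(i,N-i)/N$. Thus \eqref{eq:gaps} and dominated convergence imply
\begin{equation}\label{eq:approx}
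 \limsup_{N\to\infty}N^2\int_0^\infty R_{f_M}\le C\int_0^\pi\frac{(\one_{\{\vartheta>\varphi\}}-\Pi_M(\vartheta))^2}{\sin^2\vartheta}\,d\vartheta,
\end{equation}
with $C$ independent of $M$.

By the Fourier expansion of a step function, the functions $\sigma_M$ are uniformly bounded and converge almost everywhere to $\one_{\{\vartheta>\varphi\}}$. Integration by parts gives
\begin{equation*}
 \Pi_M(\vartheta)\sin\varphi=\sigma_M(\vartheta)\sin\vartheta-\int_0^\vartheta\sigma_M(\omega)\cos\omega\,d\omega.
\end{equation*}
Hence $\Pi_M$ has the same limit, and $|\Pi_M|\le C\vartheta$ and $|1-\Pi_M|\le C(\pi-\vartheta)$. The right-hand side of \eqref{eq:approx} therefore vanishes as $M\to\infty$.

By \eqref{eq:avg} and \eqref{eq:modes}, $N\int a(t)(X_t^k-m(\beta))\,dt$ converges, together with its variance, to a centred Gaussian with variance
\begin{equation}\label{eq:limvar}
 \frac1{2\sin^2\varphi}\iint K_\varphi(t-s)a(t)a(s)\,ds\,dt=\Bigl(\frac{\cos\varphi}{2\sqrt\beta}\Bigr)^2\Sigma(a).
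\end{equation}
Since $m(\beta)\to\gamma$, Lemma~\ref{l:one} gives $m'(\beta_N)\to\cos\varphi/(2\sqrt\beta)$ whenever $\beta_N\to\beta$. The mean value theorem completes the proof.
\end{proof}

\section{Bounds on the information}\label{s:lower}

We let $B$ be a two-sided Brownian motion, with the filtration generated by its past increments. Since $W_N$ is convex and $A\ge I$, two solutions of \eqref{eq:model} driven by $B$ approach each other at rate $e^{-t}$. The stationary solution is therefore an adapted functional of $B$, obtained by starting in the remote past. All stationary systems below are constructed in this way from the same $B$, so they are jointly stationary.

\subsection{An integration by parts argument}

\begin{lemma}[Response to the parameter]\label{l:resp}
The derivative $U_t=\partial_\beta X_t$ exists in $L^2$. It is adapted and stationary, has $C^1$ paths, and satisfies $\dot U+AU=F$. Moreover,
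\begin{equation}\label{eq:UV}
 U=\frac{X-V}{2\beta},\qquad\text{where}\qquad \E\ip V{AV}=\frac12,\quad \bigl\||V|\bigr\|_q\le C\quad(q\ge1).
\end{equation}
\end{lemma}

\begin{proof}
The quotient $U^h=(X^{\beta+h}-X^\beta)/h$ solves $\dot U^h+A^hU^h=F(X^\beta)$, where $A^h\ge I$ is the mean of $I+(\beta+h)L$ along the segment joining the two configurations. The propagator $J^h_{s,t}$ of this equation has norm at most $e^{-(t-s)}$. Hence, by stationarity,
\begin{equation*}
 U^h_t=\int_{-\infty}^tJ^h_{s,t}F(X^\beta_s)\,ds,\qquad |U_t^h|\le\int_{-\infty}^te^{-(t-s)}|F(X^\beta_s)|\,ds.
\end{equation*}
The last expression is square integrable and locally bounded in $t$. It follows that $X^{\beta+h}\to X^\beta$ and $A^h\to A$ locally uniformly. Dominated convergence gives the assertions on $U$.

Put $V=X-2\beta U$. Using $F=Lx$, we obtain
\begin{equation*}
 dV=-AV\,dt+N^{-1/2}\,dB.
\end{equation*}
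For an integer $q\ge1$, the drift of $|V|^{2q}$ is at most $-2q|V|^{2q}+q(2q-1)|V|^{2q-2}$. Thus $\E[|V_t|^{2q}\mid V_0]\le e^{-t}|V_0|^{2q}+C$. Truncating, letting $t\to\infty$ and using stationarity gives the moment bound. The drift of $|V|^2$ equals $1-2\ip V{AV}$ and has mean zero.
\end{proof}

The next proposition uses Bismut's integration by parts \cite{Bis}. For related representations of the score of a diffusion, see Gobet \cite{Gob}.

\begin{proposition}[Information and energy]\label{p:control}
Let $u$ be an adapted process with $C^1$ paths on $[-t_0,T]$, where $t_0>0$. Suppose that $u(-t_0)=0$ and that $u_i=U_i$ on $[0,T]$ for every $i\in S$. Then
\begin{equation*}
 \I_N(S,\beta)\le N\,\E\int_{-t_0}^T|\dot u+Au|^2\,dt.
\end{equation*}
\end{proposition}

\begin{proof}
Put $w=\dot u+Au$, which we may assume to be square integrable. For $\Phi$ as in \eqref{eq:fisher}, write $\Phi'(X)u$ for its derivative in the direction $u$. By Lemma~\ref{l:resp} and the hypothesis,
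\begin{equation*}
 \partial_\beta\E\Phi=\E[\Phi'(X)U]=\E[\Phi'(X)u].
\end{equation*}
We claim that, for any adapted square integrable $w$ and the solution $u$ of $\dot u+Au=w$ with $u(-t_0)=0$,
\begin{equation}\label{eq:bismut}
 \E[\Phi'(X)u]=\sqrt N\,\E\Bigl[\Phi\int_{-t_0}^T\ip w{dB}\Bigr].
\end{equation}
Since $|u(t)|\le\int_{-t_0}^t|w|$, both sides are continuous in $w\in L^2$. It suffices to consider bounded $w$.

Let $X^h$ start from $X_{-t_0}$ and be driven by $B+h\sqrt N\int w\,dt$. By Girsanov's theorem,
\begin{equation*}
 \E\Bigl[\Phi(X^h)\exp\Bigl(-h\sqrt N\int\ip w{dB}-\frac{h^2N}2\int|w|^2dt\Bigr)\Bigr]=\E\Phi(X).
\end{equation*}
As in Lemma~\ref{l:resp}, $(X^h-X)/h$ is bounded by $\int|w|$ and converges to $u$. Differentiation at $h=0$ proves \eqref{eq:bismut}. The stochastic integral there is centred, so Cauchy--Schwarz gives the proposition.
\end{proof}

\subsection{Differentiable cutoffs}

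The monotonicity behind the following lemma is due to Tsai \cite{Tsa}.

\begin{lemma}[Comparison of gaps]\label{l:comp}
Consider two stationary versions of \eqref{eq:model}, with the same $N$, $\beta$ and Brownian motions. Let their particles be indexed by finite integer intervals $J\supset J'$, and let their restoring drifts be $-\theta x$ and $-\theta'x$, with $\theta\ge\theta'>0$. Then their gaps satisfy $g_i\le g_i'$ at all times, whenever $i,i+1\in J'$.
\end{lemma}

\begin{proof}
In the first system the drift of $x_{ij}$ is
\begin{equation}\label{eq:gapdrift}
 \frac\beta{Nx_{ij}}-\frac{\beta x_{ij}}{2N}\sum_{l\ne i,j}\frac1{x_{il}x_{jl}}-\theta x_{ij}.
\end{equation}
For $j=i+1$ it is non-decreasing in every other gap, and it decreases when particles are added or $\theta$ is increased. The noise cancels in $d=g'-g$. Therefore $\dot d\ge M(t)d$ coordinatewise, for a continuous matrix $M(t)$ with non-negative off-diagonal entries. This inequality preserves $d\ge0$. Start the second system from the restriction of the first at time $-t_0$, and let $t_0\to\infty$.
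\end{proof}

Let $Y$ be the stationary $N$-particle system with restoring drift $-4x$, and put
\begin{equation*}
 y:=X-Y.
\end{equation*}
The vector $2Y_t$ has law $\nu$, and $y$ has $C^1$ paths with $\dot y=b(X)-2b(2Y)$. Lemmas~\ref{l:gaps} and~\ref{l:comp} give $c_*>0$ such that, for $i<j$ and every $q\ge1$,
\begin{equation}\label{eq:y}
 0\le y_{ij}\le x_{ij},\qquad \PP(y_{ij}<c_*\ell_{ij})\le C(j-i)^{-q},
\end{equation}
while $\|\dot y_i\|_p\le C(i/N)^{1/3}$ for all $i$. The probability bound follows from $\E y_{ij}=\frac12\E x_{ij}$ and the last estimate in \eqref{eq:gaps}, applied to both $X$ and $2Y$.

\begin{lemma}[Energy of a cutoff]\label{l:cut}
Let $\Psi\in C^1(\R)$ have bounded derivative, and put $\psi_i=\Psi(y_k-y_i)$. Then, with $C$ independent of $\Psi$,
\begin{equation*}
 \E|L\psi|^2\le C\bigl(\E|\dot\psi|^2+N^{-2}\E P(\psi)\bigr).
\end{equation*}
\end{lemma}

\begin{proof}
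By \eqref{eq:y}, $|D_{ij}(\psi)|\le\sup|\Psi'|$. Hence $\mathcal E=\sum_{i<j}\psi_{ij}^2x_{ij}^{-2}$ is a bounded stationary process. By It\^o's formula, \eqref{eq:gapdrift} and the second identity in Lemma~\ref{l:sym}, its drift is
\begin{equation*}
 4N\ip{\dot\psi}{L\psi}+\frac{6-2\beta}NP(\psi)+\frac\beta NQ(\psi)+2\mathcal E.
\end{equation*}
The drift is integrable, so the local martingale part is a martingale and the drift has mean zero. Substituting $Q=2N^2|L\psi|^2-P$ gives
\begin{equation*}
 2\beta\,\E|L\psi|^2\le4\,\E\bigl[|\dot\psi|\,|L\psi|\bigr]+3\beta N^{-2}\E P(\psi).
\end{equation*}
Young's inequality finishes the proof.
\end{proof}

We shall apply cutoffs through the product rule
\begin{equation}\label{eq:product}
 (\partial_t+A)(\psi v)=\psi\,(\partial_t+A)v+\dot\psi\,v+\beta[L,\psi]v,
\end{equation}
where the commutator has the two expressions
\begin{equation}\label{eq:comm}
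 ([L,\psi]v)_i=\frac1{2N}\sum_{j\ne i}\frac{\psi_{ij}\,v_j}{x_{ij}^2}
 =v_i(L\psi)_i-\frac1{2N}\sum_{j\ne i}D_{ij}(\psi)D_{ij}(v).
\end{equation}

\subsection{The minimax rate}

\begin{proof}[Proof of Theorem~\ref{t:cont}]
The bound \eqref{eq:risk} has been proved. Any average $\int a(t)X_t^k\,dt$ is an $L^2$ limit of finite convex combinations of observed values, each with mean $m(\beta)$. Consequently,
\begin{equation}\label{eq:CR}
 \I_N(S,\beta)\ge\frac{m'(\beta)^2}{\Var\int_0^Ta(t)X^k_t\,dt}.
\end{equation}
Lemma~\ref{l:one} and \eqref{eq:avg} give the first inequality in \eqref{eq:info}.

For the second, put $\lambda=\frac12c_*(k/N)^{2/3}$. Choose a smooth $\Psi:\R\to[0,1]$ equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$, and set
\begin{equation*}
 \psi_j=\Psi\bigl((y_k-y_j)/\lambda\bigr).
\end{equation*}
By \eqref{eq:y}, $\psi_j=1$ for all $j\le k$. Outside the event $E_j=\{y_k-y_j<\lambda\}$ we have $\psi_j=\dot\psi_j=0$. For $j\ge2k$ we have $c_*\ell_{kj}\ge\lambda$, so that $\PP(E_j)\le Cj^{-q}$ for every $q$. Also,
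\begin{equation*}
 |\dot\psi|^2+N^{-2}P(\psi)\le\frac C{\lambda^2}\sum_j\one_{E_j}\Bigl(\dot y_k^2+\dot y_j^2+N^{-2}\sum_{i\ne j}x_{ij}^{-2}\Bigr).
\end{equation*}
The expression in parentheses has $L^{p/2}$ norm at most $C(\max(j,k)/N)^{2/3}$. Fix $s\in(1,p/2)$. H\"older's inequality and then Lemma~\ref{l:cut} yield
\begin{equation}\label{eq:psi}
 \bigl\||\dot\psi|^2+N^{-2}P(\psi)\bigr\|_s\le\frac{Ck}\lambda,\qquad \E|L\psi|^2\le\frac{Ck}\lambda.
\end{equation}

Let $\eta$ be a smooth function of time, equal to zero on $(-\infty,-1]$ and to one on $[0,\infty)$. The process $u=\eta\psi U$ satisfies the hypotheses of Proposition~\ref{p:control} for the set $\{1,\dots,k\}$. By \eqref{eq:product} and \eqref{eq:UV},
\begin{equation*}
 \dot u+Au=\dot\eta\,\psi U+\eta\Bigl(\psi F+\dot\psi\,U+\tfrac12[L,\psi]X-\tfrac12[L,\psi]V\Bigr).
\end{equation*}
All moments of $|U|_\infty$ are bounded, and $\|F_i\|_p\le C$ because $\beta F=b+x$. Hence
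\begin{equation*}
 \E|\psi|^2+\E|\psi U|^2+\E|\psi F|^2\le Ck,\qquad \E|\dot\psi\,U|^2\le Ck/\lambda.
\end{equation*}
Cauchy--Schwarz in the first and second forms of \eqref{eq:comm}, respectively, gives
\begin{equation*}
 \bigl|[L,\psi]V\bigr|^2\le N^{-2}P(\psi)|V|^2,\qquad \bigl|[L,\psi]X\bigr|^2\le2|x|_\infty^2|L\psi|^2+2\ip\psi{L\psi}.
\end{equation*}
Both have expectation at most $Ck/\lambda$, by \eqref{eq:UV} and \eqref{eq:psi}. To remove the factor $|x|_\infty^2$, note that \eqref{eq:BL} gives $\PP(|x|_\infty>C)\le2Ne^{-N}$, while the $L^p$ norm of $|L\psi|$ is polynomially bounded by \eqref{eq:gaps}. Proposition~\ref{p:control} now yields
\begin{equation*}
 \I_N(S,\beta)\le\I_N(\{1,\dots,k\},\beta)\le CNk/\lambda\le CN^{5/3}k^{1/3}.
\end{equation*}

In particular, $|\E_\beta\Phi-\E_{\beta'}\Phi|\le Cr_{N,k}|\beta-\beta'|$ for all $[0,1]$-valued statistics $\Phi$ of the top $k$ paths that are admissible in \eqref{eq:fisher}. By density, the same bound holds for the total variation distance between the two observation laws. Choose $\beta,\beta'\in\Theta$ at distance $2c/r_{N,k}$, with $c$ so small that this bound is at most $1/2$. The events $\{|\widetilde\beta-\beta|<c/r_{N,k}\}$ and $\{|\widetilde\beta-\beta'|<c/r_{N,k}\}$ are disjoint. Their probabilities under the respective parameters therefore sum to at most $3/2$, which proves \eqref{eq:minimax}.
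\end{proof}

\subsection{The limiting information in the bulk}

\begin{proof}[Proof of Theorem~\ref{t:bulk}]
It remains to prove \eqref{eq:cap}. Separation of variables shows that the Dirichlet Green function of $-\Delta$ in $\R\times(0,\pi)$, evaluated at $(s,\varphi)$ and $(t,\varphi)$, equals $K_\varphi(t-s)/\pi$. The capacity of a compact set is the reciprocal of the least Green energy of a probability measure on it \cite[Section~2.2]{FOT}. The function $K_\varphi(t)+\frac12\log|t|$ is continuous, and convolution does not increase the energy. We can therefore contract a measure on the slit slightly and mollify it, so bounded densities give the same infimum. This proves the second equality in \eqref{eq:cap}. By \eqref{eq:CR} and \eqref{eq:limvar},
\begin{equation*}
 \liminf_{N\to\infty}N^{-2}\I_N(\{k\},\beta)\ge1/\inf_a\Sigma(a).
\end{equation*}

For the converse, fix a function $\zeta$ admissible in the definition of the capacity. Constants may now depend on $\zeta$ and $\alpha$. Choose $t_0>t_1>0$ such that $\zeta$ vanishes for $t\le-t_0$ and $\zeta(t,\varphi)=1$ on $[-t_1,T]$. Define $f\in C_c^\infty(\R^2)$ by
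\begin{equation*}
 f(t,\sqrt\beta\cos\vartheta)=\frac{\gamma\sin\varphi}{2\beta}\,\frac{\zeta(t,\vartheta)}{\sin\vartheta},
\end{equation*}
and by zero for $|x|\ge\sqrt\beta$. Primes will denote derivatives in $x$. We proceed in three steps.

\medskip
\noindent\textit{(i) A macroscopic drift.} Put
\begin{equation*}
 e_i=\Bigl(\partial_tf+(xf)'+\frac{f''}{2N}\Bigr)(t,x_i)-\frac\beta{2N}\sum_{j\ne i}f(t,\cdot)[x_i,x_i,x_j].
\end{equation*}
These processes are uniformly bounded. The semicircle law gives
\begin{equation}\label{eq:cost}
 \lim_{N\to\infty}\frac1N\E\int_\R|e|^2dt=\int_\R\int(\partial_tf+\mathcal Af)^2\,d\mu\,dt=\frac{\sin^22\varphi}{8\pi\beta}\iint|\nabla\zeta|^2.
\end{equation}
For the last equality, expand $\zeta(t,\cdot)$ in its rapidly convergent sine series. By \eqref{eq:cheb}, $\mathcal A$ multiplies the $l$-th coefficient by $l$, and the cross term is a total time derivative.

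\medskip
\noindent\textit{(ii) The response to this drift.} Let $u^0$ solve $\dot u^0+Au^0=e$ with $u^0(-t_0)=0$, and put $v_i=f(t,x_i)-u_i^0$. Since $L$ is a graph Laplacian, the maximum principle gives $|v|_\infty\le C$. We claim that
\begin{equation}\label{eq:homog}
 \E\int_{-t_0}^T\ip v{Av}\,dt\le C\log N.
\end{equation}
It\^o's formula and the identity $f[x_i,x_j]=f'(x_i)-x_{ij}f[x_i,x_i,x_j]$ give
\begin{equation*}
 dv=(-Av+2f'b)\,dt+N^{-1/2}f'\,dB.
\end{equation*}
Since $\E b=0$, we may subtract the mean from each term of $b$. For any vector $w$, this gives
\begin{equation*}
 \ip wb=\frac\beta{2N}\sum_{i<j}D_{ij}(w)\bigl(1-x_{ij}\E x_{ij}^{-1}\bigr)-\ip w{x-\E x}.
\end{equation*}
If $\tilde x$ is an independent copy of $x$, then $1-x_{ij}\E x_{ij}^{-1}=\E[(\tilde x_{ij}-x_{ij})/\tilde x_{ij}\mid x]$. By Cauchy--Schwarz and \eqref{eq:gaps}, its second moment is at most $C/(j-i)$. Also $\E|x-\E x|^2\le1/2$ by \eqref{eq:BL}. Hence
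\begin{equation*}
 |\ip wb|\le\Lambda\ip w{Aw}^{1/2}\quad\text{for all }w,\qquad\text{where }\E\Lambda^2\le C\log N.
\end{equation*}
Because $f'$ is bounded and Lipschitz, $w=f'v$ satisfies $\ip w{Aw}\le C\ip v{Av}$. It\^o's formula for $|v|^2$ therefore yields
\begin{equation*}
 2\,\E\int_{-t_0}^T\ip v{Av}\,dt\le C\,\E\int_{-t_0}^T\Lambda\ip v{Av}^{1/2}dt+C.
\end{equation*}
The left-hand side is finite since $v$ is bounded, and \eqref{eq:homog} follows.

Consider the discrepancy $\varrho=U-u^0$. It satisfies $(\partial_t+A)\varrho=F-e$ and splits as
\begin{equation*}
 \varrho=\chi+z,\qquad \chi_i=\frac{x_i}{2\beta}-f(t,x_i),\qquad z=v-\frac V{2\beta}.
\end{equation*}
On $[-t_1,T]$ we have $|\chi_i|\le C|x_i-\gamma|$ and $|D_{ij}(\chi)|\le C$. By \eqref{eq:UV} and \eqref{eq:homog},
\begin{equation}\label{eq:z}
 \E\int_{-t_1}^T\ip z{Az}\,dt\le C\log N,\qquad \bigl\||z|_\infty\bigr\|_q\le C\quad(q\ge1).
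\end{equation}

\medskip
\noindent\textit{(iii) Removal of the discrepancy at the observed particle.} Fix a small $\delta>0$ and a smooth $\Psi$ supported in $(-1,1)$ with $\Psi(0)=1$. Put $\psi_i=\Psi((y_k-y_i)/\delta)$. Let $\eta$ be smooth, zero on $(-\infty,-t_1]$ and one on $[0,\infty)$. Then
\begin{equation*}
 u=u^0+\eta\psi\varrho
\end{equation*}
satisfies the hypotheses of Proposition~\ref{p:control} for $S=\{k\}$. By \eqref{eq:product},
\begin{equation}\label{eq:err}
 \dot u+Au-e=\dot\eta\,\psi\varrho+\eta\bigl(\psi(F-e)+\dot\psi\chi+\beta[L,\psi]\chi\bigr)+\eta\bigl(\dot\psi z+\beta[L,\psi]z\bigr).
\end{equation}

We first treat the last bracket. Since $|D_{ij}(\psi)|\le C/\delta$ and $\|x_{ij}^{-1}\|_p\le CN/|i-j|$,
\begin{equation*}
 \|\dot\psi_i\|_p+\|(L\psi)_i\|_p\le C\delta^{-1}\log N.
\end{equation*}
Regard $z$ as a function of time, of the sample point and of a uniformly chosen index. By \eqref{eq:z} and interpolation, each of its $L^q$ norms, $2\le q<\infty$, is bounded by a negative power of $N$ for large $N$. H\"older's inequality gives $\E\int(|\dot\psi z|^2+|zL\psi|^2)\,dt=o(N)$. The remaining sum in the second form of \eqref{eq:comm} has squared norm at most $C\delta^{-2}\ip z{Lz}$. Thus the last bracket in \eqref{eq:err} has expected energy $o(N)$.

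For the other terms, fix a time and consider the event
\begin{equation*}
 \Omega=\{|X-\E X|_\infty\le\delta,\ |Y-\E Y|_\infty\le\delta\}.
\end{equation*}
Its complement has exponentially small probability by \eqref{eq:BL}. All terms have polynomially bounded moments of some order greater than two, so the complement contributes $o(1)$.

Write $d_i=|i-k|/N$. On $\Omega$ we have $|x_{ij}|\ge|y_{ij}|\ge c|i-j|/N-4\delta$. Hence there is $C_1$, independent of $\delta$, for which the following statements hold on $\Omega$ when $N$ is large:
\begin{itemize}
\item $\psi_j=\dot\psi_j=0$ if $d_j>C_1\delta$;
\item $|x_{ij}|\ge c\,d_i$ if $d_j\le C_1\delta$ and $d_i>2C_1\delta$;
\item $|\chi_i|\le C\delta$ if $d_i\le2C_1\delta$, since $|\E x_i-\gamma|\le Cd_i+o(1)$.
\end{itemize}
The first statement gives $\E|\dot\psi|^2+N^{-2}\E P(\psi)\le CN/\delta$. By Lemma~\ref{l:cut}, also $\E|L\psi|^2\le CN/\delta$. It follows that
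\begin{equation*}
 \E|\psi\varrho|^2+\E|\psi(F-e)|^2+\E|\dot\psi\chi|^2+\E\sum_{d_i\le2C_1\delta}\chi_i^2(L\psi)_i^2\le C\delta N.
\end{equation*}
For the $O(\delta N)$ indices with $d_i\le2C_1\delta$, the rest of the commutator satisfies
\begin{equation*}
 \Bigl\|\frac1N\sum_{j\ne i}D_{ij}(\psi)D_{ij}(\chi)\Bigr\|_2\le\frac CN\sum_{j\ne i}\min\Bigl(\frac1\delta,\frac N{|i-j|}\Bigr)\le C\log\frac1\delta.
\end{equation*}
For $d_i>2C_1\delta$, the first form of \eqref{eq:comm} gives $|([L,\psi]\chi)_i|\le C\delta^2/d_i^2$ on $\Omega$. The squares of these bounds sum to at most $C\delta N$. Altogether,
\begin{equation*}
 \limsup_{N\to\infty}\frac1N\,\E\int_{-t_0}^T|\dot u+Au-e|^2dt\le C\delta\log^2\frac1\delta.
\end{equation*}
We combine this with Proposition~\ref{p:control} and \eqref{eq:cost}, and let $\delta\to0$. This gives
\begin{equation*}
 \limsup_{N\to\infty}\frac{\I_N(\{k\},\beta)}{N^2}\le\frac{\sin^22\varphi}{8\pi\beta}\iint|\nabla\zeta|^2.
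\end{equation*}
Taking the infimum over $\zeta$ completes the proof.
\end{proof}

\subsection{Proof of the spacing lemma}\label{s:spacing}

We use the following standard facts on log-concavity \cite[Chapters~1 and~2]{BGVV}. Marginals of log-concave functions are log-concave. A real random variable $\xi$ with log-concave density satisfies $\|\xi\|_q\le C\|\xi\|_1$ and $\PP(\xi\ge\E\xi)\ge1/e$.

\begin{proof}[Proof of Lemma~\ref{l:gaps}]
\textit{Mean positions.} We first show that, for all $1\le j\le N$,
\begin{equation}\label{eq:means}
 c(j/N)^{2/3}-CN^{-2/3}\le\sqrt\beta-\E x_j\le C(j/N)^{2/3}.
\end{equation}
The argument follows the quadratic form method of \cite{RRV}. By \cite{DE}, $2x/\sqrt\beta$ is distributed as the spectrum of a symmetric tridiagonal matrix $M$ with independent entries
\begin{equation*}
 M_{ll}\sim\mathcal N\bigl(0,2/(\beta N)\bigr),\qquad M_{l,l+1}\sim\chi_{\beta(N-l)}/\sqrt{\beta N}.
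\end{equation*}
Let $\bar M$ have zero diagonal and off-diagonal entries $s_l=\sqrt{1-l/N}$. Its eigenvalues $h_1>\dots>h_N$ are the rescaled Hermite zeros. These satisfy the classical bounds $c(j/N)^{2/3}\le2-h_j\le C(j/N)^{2/3}$; see \cite[Sections~6.32 and~8.22]{Sze}.

Extend $v\in\R^N$ by zeros, and put $\Delta v_l=v_{l+1}-v_l$ and $s_0=0$. Then
\begin{equation}\label{eq:coercive}
 \ip v{(2-\bar M)v}=\sum_{l=1}^N\bigl(s_l(\Delta v_l)^2+(2-s_{l-1}-s_l)v_l^2\bigr)\ge c\sum_{l=1}^N\Bigl((\Delta v_l)^2+\frac lNv_l^2\Bigr).
\end{equation}
Divide the positive integers into consecutive blocks of length $K=\lceil N^{1/3}\rceil$. Let $S_r$ be the largest absolute partial sum, within the $r$-th block, of the diagonal or of the off-diagonal entries of $M-\bar M$. These entries have $L^8$ norms at most $CN^{-1/2}$, and the off-diagonal means are at most $C(N(N-l))^{-1/2}$ in absolute value. The inequalities of Doob and Rosenthal give $\|S_r\|_8\le C\sqrt{K/N}\le C/K$.

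Write $|\cdot|_r$ for the Euclidean norm over the $r$-th block and the next index. By summation by parts, this block contributes to $|\ip v{(M-\bar M)v}|$ at most
\begin{equation*}
 CS_r\bigl(K^{-1}|v|_r^2+|v|_r|\Delta v|_r\bigr)\le\epsilon|\Delta v|_r^2+C_\epsilon(S_r^2+K^{-2})|v|_r^2.
\end{equation*}
On the block, $l/N\ge(r-1)K^{-2}$. For small $\epsilon$, \eqref{eq:coercive} therefore gives
\begin{equation*}
 |\ip v{(M-\bar M)v}|\le\tfrac12\ip v{(2-\bar M)v}+\Xi|v|^2,\qquad \Xi=\frac C{K^2}\sum_{r\ge1}\bigl(1+K^2S_r^2-c(r-1)\bigr)_+.
\end{equation*}
The eighth moment bound implies $\E\Xi\le CN^{-2/3}$. By the min--max principle, the $j$-th smallest eigenvalue of $2-M$ lies between $\frac12(2-h_j)-\Xi$ and $\frac32(2-h_j)+\Xi$. This proves \eqref{eq:means}.

\medskip
\noindent\textit{Mean gaps.} Consider $i+j$ particles with density proportional to $\prod_{l<l'}x_{ll'}^\beta e^{-|x|^2}$. Let $\Gamma(i,j)$ be the mean of the gap that has $i$ particles above it and $j$ below it. By Lemma~\ref{l:comp}, $\Gamma$ is non-increasing in both arguments. Also $\E g_i=N^{-1/2}\Gamma(i,N-i)$, and by symmetry we may assume $i\le N/2$.

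Applying \eqref{eq:means} to $n=N-i+1$ particles, we get
\begin{equation*}
 i\,\Gamma(i,N-i)\le\sum_{j\le i}\Gamma(j,n-j)\le C\sqrt n\,(i/n)^{2/3}.
\end{equation*}
Applying it to $n=\kappa N$ particles, with $\kappa$ a large fixed integer, we get
\begin{equation*}
 \kappa i\,\Gamma(i,N-i)\ge\sum_{i\le j<\kappa i}\Gamma(j,n-j)\ge(c\kappa^{2/3}-C)\sqrt n\,(i/n)^{2/3}.
\end{equation*}
Thus $c\,\ell_i\le\E g_i\le C\ell_i$. Since $x_{ij}$ has a log-concave density, the first two bounds in \eqref{eq:gaps} follow.

\medskip
\noindent\textit{Negative moments.} The density of $g_i/\E g_i$ has the form $t^\beta\rho(t)$ with $\rho$ log-concave. The interval $[1,4]$ has probability at least $1/e-1/4$, so $\rho\ge c$ at one of its points. Also $\rho\le C$ at some point of $[1/4,1/2]$. Log-concavity then forces $\rho\le C$ on $(0,1/4)$. As $p<1+\beta_-$, this gives $\|g_i^{-1}\|_p\le C/\ell_i$. The third bound in \eqref{eq:gaps} follows from Jensen's inequality in the form
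\begin{equation*}
 \frac{\ell_{ij}}{x_{ij}}\le\sum_{i\le l<j}\frac{\ell_l}{\ell_{ij}}\cdot\frac{\ell_l}{g_l}.
\end{equation*}

\medskip
\noindent\textit{Fluctuations.} Since $2N\ip u{Au}\ge\sum_l(u_l-u_{l+1})^2/g_l^2$, inequality \eqref{eq:BL} gives
\begin{equation*}
 \Var x_{ij}\le\sum_{i\le l<j}\E g_l^2\le C\sum_{i\le l<j}\ell_l^2\le C(j-i)\min_{i\le l<j}\ell_l^2\le\frac{C\ell_{ij}^2}{j-i}.
\end{equation*}
Log-concavity extends this bound to all moments, which completes \eqref{eq:gaps}.

\medskip
\noindent\textit{Forces.} The centre of mass is centred Gaussian with variance $1/(2N^2)$, and $\ell_{1N}\le C$. This proves the first bound in \eqref{eq:force}. The second follows by summing
\begin{equation*}
 \|x_{ij}^{-2}\|_{p/2}\le CN^{4/3}\max(i,j)^{2/3}(i-j)^{-2}
\end{equation*}
over $j$. Finally, since $p<1+\beta$, integration by parts has no boundary term and gives
\begin{equation*}
 \E|b_i|^p=\frac{p-1}{2N}\,\E\bigl[|b_i|^{p-2}A_{ii}\bigr].
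\end{equation*}
By H\"older's inequality, $\|b_i\|_p^2\le CN^{-1}\|A_{ii}\|_{p/2}\le C(i/N)^{2/3}$.
\end{proof}

\end{document}
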